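\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{problem}{Problem statement}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zeros in undirected consensus systems: exact pole-zero patterns and a sharp logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine where the zeros of a transfer function between two nodes of a consensus system can lie. The graph is connected and undirected, with arbitrary positive weights. The agents are single integrators, and zeros for identical higher-order agents follow by substitution. First let the $N$ nodes carry arbitrary positive masses and prescribe $N$ distinct Laplacian eigenvalues. A polynomial of degree at most $N-2$ is then a numerator, up to a positive gain, exactly when its coefficients in the Newton basis of the eigenvalues are positive. This gives the exact region of possible zeros for each such spectrum. For equal masses and unrestricted size, we characterize all non-collocated transfer functions up to gain. For equal masses, $N$ agents and algebraic connectivity $\lambda_2$, we find the limiting region of non-real zeros as $N\to\infty$. In particular, every right half-plane zero has modulus at least $(\pi-o(1))\lambda_2/\ln N$, and together these zeros cost no more in step tracking than a delay of $(1+o(1))\ln N/(2\lambda_2)$. Both constants are sharp.
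\end{abstract}

\section{Introduction}
A consensus network is often actuated at one node and measured at another. The poles of the resulting transfer function are given by the Laplacian eigenvalues, and the slowest transient by the algebraic connectivity $\lambda_2$ \cite{Olfati}. What a controller can achieve between the two nodes depends on the zeros. A slow zero in the right half-plane limits the bandwidth \cite{Freudenberg}. The least integral-square error in tracking a unit step is twice the sum of the reciprocals of all right half-plane zeros \cite{Qiu}.

Zeros of consensus systems were studied in \cite{Briegel,Pasqualetti}. A unique path between the two nodes excludes right half-plane zeros, while a weak short path competing with a strong long one can create them \cite{Torres}. Networks of identical dynamic agents were treated in \cite{Zamani}.

Our starting point is the paper of Herman, Martinec and Sebek \cite{Herman}. It writes each transfer function as a product in which the Laplacian eigenvalues and the single-integrator zeros play the same role, and it expands the numerator over paths. For a path graph the two sets of numbers interlace, which is the basis of the platoon results in \cite{HermanPlatoon}. For a general graph these works do not say how the two sets are related, or how harmful the zeros can be.

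Related questions were asked in other fields. Transfer functions of RC networks of unrestricted size were characterized in \cite{Fialkow}. Those networks may contain capacitors between nodes, which have no counterpart in consensus. O'Cinneide characterized absorption times of finite Markov chains \cite{OCinneide}, which correspond to directed graphs of unrestricted size. The closest result is that of Micchelli and Willoughby \cite{Micchelli}, which implies the non-strict form of the inequalities in Theorem~\ref{thm:exact}(a). Miclo \cite{Miclo} used it to study absorption times of reversible chains with an arbitrary initial distribution. Here both the input and the output are confined to single nodes.

The main results, stated for single integrators, are as follows.
\begin{enumerate}
\item For undirected graphs with node masses and distinct eigenvalues, we give a necessary and sufficient condition on the poles and zeros between two different nodes, with the number of agents fixed (Theorem~\ref{thm:exact}). It yields the exact region of zeros (Corollary~\ref{cor:region}) and a spectral bound on the tracking error (Theorem~\ref{thm:cost}).
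\item For symmetric weights and any number of agents, we characterize the transfer functions between different nodes up to gain (Theorem~\ref{thm:real}).
\item For symmetric weights and at most $N$ agents, we find the limiting region of non-real zeros, the slowest right half-plane zero and the largest tracking error, with sharp constants as $N\to\infty$ (Theorem~\ref{thm:log}). All three are governed by the time $\ln N/(2\lambda_2)$. The slowest zero is also found for higher-order agents with one or two integrators which small gains stabilize (Corollary~\ref{cor:high}).
\end{enumerate}

The upper bounds hold for every topology and every pair of nodes. The graphs which show sharpness are weighted, and we do not claim that the same constants are attained by unweighted graphs.

\subsubsection*{Notation}
The imaginary unit is $\jmath$ and $\arg$ takes values in $(-\pi,\pi]$. We write $e_i$ for the $i$th unit vector, $\one$ for the vector of ones and $\E$ for expectation. The relation $x\sim y$ means $x/y\to1$. Zeros are counted with multiplicity.

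\section{Graph theory}
Let $a_{ij}\ge0$ be the weight with which agent $i$ uses the output of agent $j$. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. We call the graph \emph{reversible} if it is connected and there are \emph{masses} $m_i>0$ such that the \emph{conductances} $w_{ij}=m_ia_{ij}$ satisfy $w_{ij}=w_{ji}$. Examples are undirected networks with individual agent gains and bidirectional strings with any asymmetry. The graph is \emph{symmetric} if one can take all $m_i=1$.

Put $\pi_i=m_i/\sum_jm_j$ and $\ip xy=\sum_i\pi_ix_iy_i$. For a reversible graph,
\begin{equation}
\ip{x}{Ly}=\tfrac12\sum_{i,j}\pi_ia_{ij}(x_i-x_j)(y_i-y_j).
\label{eq:form}
\end{equation}
Thus $L$ is diagonally similar to a symmetric matrix, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The eigenvalues $\mu_1\le\dots\le\mu_r$ of a principal submatrix of order $r<N$ satisfy
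\begin{equation}
\mu_1>0,\qquad \lambda_j\le\mu_j\le\lambda_{j+N-r},
\label{eq:interlace}
\end{equation}
by connectivity and Cauchy interlacing \cite{Horn}.

Integer masses can be removed by splitting vertices.

\begin{lem}\label{lem:split}
Let a reversible graph have integer masses and let $c\ne o$. There is a symmetric graph on $\sum_im_i$ vertices, with Laplacian $\tilde L$ and vertices $\tilde c\ne\tilde o$, such that
\[
e_{\tilde o}^T(sI+\tilde L)^{-1}e_{\tilde c}=m_c^{-1}\,e_o^T(sI+L)^{-1}e_c .
\]
The spectrum of $\tilde L$ consists of that of $L$ and of numbers greater than one.
\end{lem}
\begin{proof}
Replace vertex $i$ by $m_i$ copies. Join copies of $i$ and $j\ne i$ with the weight $w_{ij}/(m_im_j)$, and copies of the same vertex with the weight one. On vectors which are constant on each set of copies, $\tilde L$ acts as $L$. A vector with zero sum supported on the copies of $i$ is an eigenvector with the eigenvalue $m_i+\sum_ja_{ij}$. These vectors together span the space. Let $\tilde c,\tilde o$ be copies of $c,o$. Then $e_{\tilde c}$ is $1/m_c$ times the indicator of the copies of $c$, plus a vector of the second kind, which does not reach $\tilde o$.
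\end{proof}

\section{System model}
As in \cite{Herman}, the agents share a scalar rational open loop $M(s)$, and their outputs obey $y=M(s)(-Ly+r)$. The input $r_c$ acts at the \emph{controlling node} $c$ and the output $y_o$ is taken at the \emph{observing node} $o$. The transfer function is
\begin{equation}
T_{co}(s)=H\big(1/M(s)\big),
\label{eq:subst}
\end{equation}
where
\[
H(s)=e_o^T(sI+L)^{-1}e_c=\frac{h(s)}{g(s)},\quad g(s)=\prod_{j=1}^N(s+\lambda_j)
\]
is the single-integrator transfer function. Factoring $h$ in (\ref{eq:subst}) gives the product form \cite[Thm.~3]{Herman}. We call the roots of $h$ the \emph{zeros}. In a reversible graph a non-real zero is never cancelled by a pole.

We use the expansion \cite[Thm.~9]{Herman}
\begin{equation}
h(s)=\sum_P\vartheta(P)\det(sI+L_P).
\label{eq:paths}
\end{equation}
Here $P$ runs over the simple paths from $c$ to $o$, $\vartheta(P)$ is the product of the arc weights of $P$, and $L_P$ is $L$ without the rows and columns of the vertices of $P$. If $\delta$ is the distance from $c$ to $o$, the degree of $h$ is
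\[
n=N-1-\delta .
\]
By (\ref{eq:interlace}) and (\ref{eq:paths}), $h$ has positive coefficients, so its real zeros are negative.

\subsection{Problem statement}
We measure the right half-plane zeros $z$ by
\[
\omega_{co}=\min_{\re z\ge0}|z|,\qquad D_{co}=2\sum_{\re z>0}\frac1z ,
\]
with $\omega_{co}=\infty$ if there are none. The number $D_{co}$ is the least integral-square error for step tracking \cite{Qiu}. A pure delay of length $D_{co}$ causes the same error.

\begin{problem}
Find all pairs $(h,g)$ which can occur. Determine how small $\omega_{co}$ and how large $D_{co}$ can be when the spectrum is known, and when only $N$ and $\lambda_2$ are known.
\end{problem}

\section{Zeros for a given spectrum}
\subsection{All pole-zero patterns}
Define the Newton basis of the ordered eigenvalues by
\[
b_0(s)=1,\qquad b_k(s)=(s+\lambda_1)\cdots(s+\lambda_k).
\]

\begin{thm}\label{thm:exact}
(a) For every reversible graph and all $c,o$,
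\begin{equation}
h(s)=\sum_{k=0}^n\alpha_kb_k(s),\qquad \alpha_0,\dots,\alpha_n>0 .
\label{eq:newton}
\end{equation}
(b) Conversely, let $0=\lambda_1<\dots<\lambda_N$, $0\le n\le N-2$ and $\alpha_0,\dots,\alpha_n>0$ be given. There is a reversible graph on $N$ vertices with these eigenvalues, and nodes $c\neq o$ whose numerator is a positive multiple of (\ref{eq:newton}). The masses can be chosen to be integers, and each vertex has at most four neighbors.
\end{thm}

\begin{proof}
(a) Let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of one matrix $L_P$. We claim that $\prod_{i\le j}(s+\mu_i)$ has positive coefficients at $b_0,\dots,b_j$. This is clear for $j=0$. For $k\le j-1$,
\[
(s+\mu_j)b_k=b_{k+1}+(\mu_j-\lambda_{k+1})b_k .
\]
By (\ref{eq:interlace}) the last coefficient is nonnegative, and it is positive for $k=0$. The claim follows by induction. In (\ref{eq:paths}) every path has $r\le n$, and a shortest path has $r=n$.

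(b) Take the vertices $1,\dots,N$ with $c=N$ and $o=N-1$. The edges are the \emph{rails} $\{j,j+2\}$ for $1\le j\le N-2$ and the \emph{rungs} $\{k+1,k+2\}$ for $0\le k\le n$. For positive parameters $\epsilon$, $x_2,\dots,x_N$ and $y_1,\dots,y_n$, let
\begin{align*}
a_{21}&=x_2, & a_{12}&=\epsilon x_2,\\
a_{j+2,j}&=x_{j+2}, & a_{j,j+2}&=\epsilon^2x_{j+2},\\
a_{k+2,k+1}&=\epsilon^ky_kx_2\cdots x_{k+2}, & a_{k+1,k+2}&=\epsilon\, a_{k+2,k+1},
\end{align*}
where $k\ge1$ in the last line. This graph is reversible with the masses $m_j=\epsilon^{j-N}$.

A simple path from $N$ to $N-1$ is either the rung between them, or it goes to $N-2$ and continues as a path between $N-2$ and $N-1$ in the graph on $1,\dots,N-1$. By induction, the paths are $P_0,\dots,P_n$, where $P_k$ consists of the rung $\{k+1,k+2\}$ and the rails with $j>k$. It omits exactly the vertices $1,\dots,k$.

The weight of a path is the product of its conductances, divided by the masses of its vertices other than $c$. Hence for $k\ge1$
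\[
\frac{\vartheta(P_k)}{\vartheta(P_0)}=\frac{w_{k+1,k+2}}{w_{12}\prod_{j\le k}(w_{j,j+2}/m_j)}=y_k .
\]
By (\ref{eq:paths}), $h$ is a positive multiple of
\[
\tilde h(s)=1+\sum_{k=1}^ny_k\det(sI+L_{[k]}),
\]
where $L_{[k]}$ is the leading $k\times k$ submatrix of $L$.

The entries of $L$ are polynomials in $(x,y,\epsilon)$. At $\epsilon=0$ the matrix is triangular with the diagonal $0,x_2,\dots,x_N$. So for $\epsilon=0$, $x_j=\lambda_j$ and $y_k=\alpha_k/\alpha_0$, both $g$ and $\tilde h/\tilde h(0)$ are as required.

Map $(x,y)$ to the $N-1$ non-leading coefficients of $g(s)/s$ and the $n$ non-constant coefficients of $\tilde h/\tilde h(0)$. At the above point the Jacobian is block triangular, since $g$ does not depend on $y$ when $\epsilon=0$. The first diagonal block is nonsingular because the $\lambda_j$ are distinct. The second is triangular with unit diagonal, because $b_k$ is monic of degree $k$ and $b_k(0)=0$ for $k\ge1$. The implicit function theorem gives a positive solution $(x,y)$ for every small $\epsilon>0$. If $1/\epsilon$ is an integer, so are the masses.
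\end{proof}

The graph in the proof is a path folded in the middle, with links between its two halves. It resembles the folded form of coupled-resonator filters \cite{Cameron}, where the couplings may have either sign.

\subsection{Location of the zeros}
\begin{cor}\label{cor:region}
Every zero $z$ of a reversible graph with $\im z>0$ satisfies
\begin{equation}
\sum_{j=1}^{n}\arg(z+\lambda_j)>\pi .
\label{eq:angle}
\end{equation}
If the eigenvalues are distinct and $n\le N-2$, then every $z$ with $\im z>0$ satisfying (\ref{eq:angle}) is a zero for some reversible graph with this spectrum and this $n$.
\end{cor}
\begin{proof}
The arguments of $b_0(z),\dots,b_n(z)$ start at $0$ and increase in steps $\arg(z+\lambda_j)\in(0,\pi)$. If the total is at most $\pi$, then $\im b_k(z)\ge0$ for all $k\le n$, and $\im b_1(z)>0$. So (\ref{eq:newton}) does not vanish. If the total exceeds $\pi$, the angular gaps between these vectors are all smaller than $\pi$. Then $0$ is interior to their convex hull, and some combination with all coefficients positive vanishes. Apply Theorem~\ref{thm:exact}(b).
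\end{proof}

The boundary of the region (\ref{eq:angle}) is the first branch of the root locus of $1/b_n(s)$. For $\re z\ge0$ we have $\arg z\le\pi/2$ and $\arg(z+\lambda_j)\le\arctan(\im z/\lambda_j)$. Hence there are no right half-plane zeros if $n\le2$. For $n\ge3$,
\begin{equation}
\omega_{co}>\omega_*,\quad\text{where}\quad\sum_{j=2}^n\arctan\frac{\omega_*}{\lambda_j}=\frac\pi2 .
\label{eq:omega}
\end{equation}
Every $\jmath\omega$ with $\omega>\omega_*$ satisfies (\ref{eq:angle}), so this bound is sharp for each simple spectrum and each $n$ with $3\le n\le N-2$.

\subsection{Cost of the right half-plane zeros}
For $x>0$ put
\[
I_G(x)=\frac1\pi\int_{-\infty}^\infty\frac{x\ln|G(\jmath\omega)|}{x^2+\omega^2}\,d\omega-\ln|G(x)| .
\]
If $G$ is real rational without poles in $\re s\ge0$, the Poisson--Jensen formula gives
\begin{equation}
I_G(x)=\sum_{\re z>0}\ln\left|\frac{x+\bar z}{x-z}\right|,
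\label{eq:jensen}
\end{equation}
where $z$ runs over the zeros of $G$. If also $G(0)=1$, dividing by $x$ and letting $x\to0$ shows that
\[
D(G):=\frac1\pi\int_{-\infty}^\infty\frac{\ln|G(\jmath\omega)|}{\omega^2}\,d\omega-G'(0)
\]
equals $2\sum_{\re z>0}1/z$, see also \cite{Middleton}. The next lemma does not require $G$ to be rational.

\begin{lem}\label{lem:delay}
Let $Y,Y'\ge0$ be random variables with exponentially decaying tails, and let $Y$ stochastically dominate $Y'$. For $A\ge0$, the function $G(s)=\E e^{-sY}+As\,\E e^{-sY'}$ satisfies $D(G)\le\E Y$.
\end{lem}
\begin{proof}
We have $G'(0)=A-\E Y$. If $A=0$, then $|G(\jmath\omega)|\le1$ and we are done. Let $A>0$, take $Y,Y'$ independent and put $X=Y-Y'$. Then
\[
|G(\jmath\omega)|^2\le1+A^2\omega^2-2A\omega\,\E\sin\omega X .
\]
By concavity of the logarithm,
\[
\ln|G(\jmath\omega)|\le\tfrac12\ln(1+A^2\omega^2)-\frac{A\omega\,\E\sin\omega X}{1+A^2\omega^2}.
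\]
Integrate against $d\omega/(\pi\omega^2)$. The first term gives $A$. The second gives $-A\,\E\chi(X)$ with $\chi(t)=\operatorname{sgn}(t)(1-e^{-|t|/A})$. This function is odd and increasing. So $\E\chi(X)\ge\E\chi(Y''-Y')=0$, where $Y''$ is an independent copy of $Y'$. Thus $D(G)\le A-G'(0)=\E Y$.
\end{proof}

\begin{thm}\label{thm:cost}
For every reversible graph and all $c,o$,
\[
D_{co}\le\sum_{j=2}^{n}\frac1{\lambda_j}.
\]
\end{thm}
\begin{proof}
We may assume $n\ge1$. Let $Y_k$ be a sum of independent exponential variables with the rates $\lambda_{k+1},\dots,\lambda_n$, and let $Y_n=0$. By (\ref{eq:newton}),
\[
\frac{h(s)}{\alpha_0\prod_{j=2}^n(1+s/\lambda_j)}=\E e^{-sY_1}+s\sum_{k=1}^nA_k\,\E e^{-sY_k}
\]
with $A_k>0$. The variable $Y_1$ dominates every mixture of the $Y_k$, so Lemma~\ref{lem:delay} applies.
\end{proof}

The full sum $\sum_{j\ge2}1/\lambda_j$ is, up to normalization, the coherence measure of a symmetric network \cite{Bamieh}. It therefore also bounds the tracking error between any two nodes.

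\section{General transfer functions}
We now leave the number of agents free and allow cancellations between $h$ and $g$. Masses are then unnecessary.

\begin{thm}\label{thm:real}
A real rational function is a positive multiple of $H(s)$ for some symmetric graph and some $c\ne o$ if and only if
\begin{enumerate}
\item its relative degree is at least two,
\item its poles are real, simple and nonpositive, and one of them is at the origin,
\item its impulse response is positive for all $t>0$.
\end{enumerate}
\end{thm}

The proof adds many fast cancelling modes, a device known from phase-type distributions \cite{OCinneide}.

\begin{proof}
The conditions are necessary, because the relative degree is $\delta+1$, $L$ is symmetric and positive semidefinite, the residue at the origin is $1/N$, and $e^{-tL}$ has positive entries.

Conversely, let the function be $F(s)=\sum_{i=1}^lr_i/(s+\kappa_i)$ with $0=\kappa_1<\dots<\kappa_l$. Denote its relative degree by $\delta+1$ and its impulse response by $f$. Then $r_1>0$, $f^{(j)}(0)=0$ for $j<\delta$, and $f^{(\delta)}(0)>0$.

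Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ contain all $\kappa_i$, and put $h=Fg$. Telescoping the products $\prod_{j>k}(\lambda_j-\kappa_i)/(s+\lambda_j)$ gives
\[
\frac{g(s)}{s+\kappa_i}=\sum_{k=0}^{N-1}b_k(s)\prod_{j>k+1}(\lambda_j-\kappa_i).
\]
So the coefficient of $h$ at $b_{N-1-q}$ has the sign of
\[
E_q=\sum_{i=1}^lr_i\prod_{j>N-q}(1-\kappa_i/\lambda_j).
\]
As $\deg h=N-1-\delta$, we need $E_q>0$ for $\delta\le q\le N-1$.

Fix $t_1>0$ with $\sum_{i\ge2}|r_i|e^{-\kappa_it_1}<r_1$. Let the $\lambda_j$ be the $\kappa_i$ together with $K=\lceil\mu t_1\rceil$ copies of a large number $\mu>\kappa_l$. For $q\ge K$, the $i$th product lies in $[0,e^{-\kappa_it_1}]$ and the first equals one, so $E_q>0$. For $\delta\le q<K$,
\[
E_q=\sum_ir_i(1-\kappa_i/\mu)^q=\sum_{j=\delta}^q\binom qj\mu^{-j}f^{(j)}(0).
\]
Use $\binom qj\le\binom q\delta q^{j-\delta}/(j-\delta)!$ and $|f^{(j)}(0)|\le\kappa_l^j\sum_i|r_i|$. The term $j=\delta$ then dominates whenever $q/\mu\le t_0$, for some $t_0>0$ independent of $\mu$. For $t_0\le q/\mu\le t_1$, the difference $E_q-f(q/\mu)$ tends to zero uniformly as $\mu\to\infty$, and $f$ is bounded away from zero. Thus all the required inequalities hold for large $\mu$.

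They are strict, so they survive a small perturbation which makes the copies of $\mu$ distinct. Theorem~\ref{thm:exact}(b) and Lemma~\ref{lem:split} finish the proof.
\end{proof}

In particular, if a non-collocated transfer function of a strongly connected directed graph has real simple poles, then a symmetric graph reproduces it up to gain.

\section{Zeros for a given number of agents}
Symmetry does restrict the zeros once $N$ is bounded. By (\ref{eq:omega}), a reversible graph with clustered eigenvalues can have $\omega_{co}\sim\pi\lambda_2/(2N)$. We show that for symmetric graphs $N$ is replaced by its logarithm.

\subsection{Single integrator dynamics}
Multiplying all weights by a constant multiplies the poles and zeros by the same constant. So let $\mathcal C_N$ be the class of symmetric graphs with at most $N$ vertices and $\lambda_2\ge1$, with any choice of $c$ and $o$. Put
\[
\tau=\tfrac12\ln N,\qquad
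\mathcal Z=\overline{\{\xi\notin\mathbb R:\ |\im\xi|+|\arg\xi|>\pi\}} .
\]
The set $\mathcal Z$ meets the real axis in $(-\infty,-1]$. Its boundary is the first branch of the root locus of $e^{-\xi}/\xi$, an integrator with a unit delay.

\begin{thm}\label{thm:log}
The following holds as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $z_N$ are non-real zeros of members of $\mathcal C_N$, then every finite limit point of $\tau z_N$ lies in $\mathcal Z$. Every point of $\mathcal Z$ is the limit of such a sequence.
\item[(b)] $\inf_{\mathcal C_N}\omega_{co}\sim\pi/\ln N$.
\item[(c)] $\sup_{\mathcal C_N}D_{co}\sim\frac12\ln N$.
\end{enumerate}
\end{thm}

Without the normalization, all symmetric graphs on $N$ vertices satisfy
\[
\omega_{co}\ge(\pi-o(1))\frac{\lambda_2}{\ln N},\qquad D_{co}\le(1+o(1))\frac{\ln N}{2\lambda_2},
\]
and neither constant can be improved.

The proof rests on two lemmas. The first says that on the time scale $\tau$ every network looks like a nonnegative response of duration at most one, followed by an integrator.

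\begin{lem}\label{lem:limit}
Let $H_N$ be the transfer functions of members of $\mathcal C_N$, with $N\to\infty$. Let $\Psi_N(\xi)$ be the constant multiple of $\xi H_N(\xi/\tau)$ with $\Psi_N(1/2)=1$. Then $|\Psi_N(\jmath\omega)|\le C(1+|\omega|)$ with $C$ independent of $N$ and $\omega$. A subsequence converges locally uniformly in $\mathbb C$ to
\begin{equation}
\Psi(\xi)=a\,e^{-\xi}+\xi\int_{[0,1]}e^{-\xi t}\,\eta(dt),
\label{eq:limit}
\end{equation}
where the number $a\ge0$ and the finite measure $\eta\ge0$ are not both zero.
\end{lem}

It is proved in the appendix. The second lemma supplies the extremal graphs. They offer a fast and a slow route, as does Aldous's example of a Markov chain without cutoff \cite[Ch.~18]{Levin}.

\begin{lem}\label{lem:ring}
Let $0<\theta<1$ and $k>0$. There are members of $\mathcal C_N$ whose non-real zeros are those of polynomials $h_N$ with
\[
h_N(\xi/\tau)\to k+\xi e^{\theta\xi}
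\]
locally uniformly as $N\to\infty$.
\end{lem}
\begin{proof}
Choose $r>1$ so close to one that
\[
\theta_r:=\frac4{\ln r}\tanh\frac{\ln r}4\ge\theta .
\]
Take a path with the vertices $-d,\dots,d$ and the masses $m_j=\lceil d\,r^{d-|j|}\rceil$. Let $d$ be the largest integer for which the total mass $m$ is at most $N$. Then $\tau\sim\frac12d\ln r$. For $0\le j<d$, give the edges $\{j,j+1\}$ and $\{-j,-j-1\}$ the conductance $\beta d\,r^{d-j-1/2}$, where
\[
\beta=\frac{\theta_r}\theta\,\frac{1+1/d}{(r^{1/4}-r^{-1/4})^2}.
\]
Denote the eigenvalues of this path by $\nu_j$.

Let $x_0=0$ and put $\hat x_j=(d\,r^{d-j})^{1/2}x_j$ for $j\ge0$. By the triangle inequality,
\begin{align*}
\sum_{j=0}^{d-1}w_{j,j+1}(x_{j+1}-x_j)^2
&=\beta\sum_{j=0}^{d-1}(r^{\frac14}\hat x_{j+1}-r^{-\frac14}\hat x_j)^2\\
&\ge\Big(1+\frac1d\Big)\sum_{j=1}^d\hat x_j^2\ge\sum_{j=1}^dm_jx_j^2 .
\end{align*}
The same holds on the other half, so $\nu_2\ge1$ by the min-max principle.

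The forest formula for the coefficients of $g$ \cite[Sec.~IV-A]{Herman} expresses the ratio of the coefficients at $s^2$ and $s$ as
\[
\sum_{j\ge2}\frac1{\nu_j}=\sum_e\frac{m_e}{w_e}\Big(1-\frac{m_e}m\Big).
\]
Here $w_e$ is the conductance of the edge $e$, and $m_e$ is the mass on its outer side. The terms are bounded. When both $j$ and $d-j$ tend to infinity, the term of the edge $\{j,j+1\}$ tends to $(\theta/\theta_r)\tanh(\frac14\ln r)$. So the sum is asymptotic to $\theta\tau$.

Set $c=-d$ and $o=d$, and let $\mu_j$ be the eigenvalues of the Laplacian without these two rows and columns. The constant test vector gives $\mu_1=O(r^{-d})$. By (\ref{eq:interlace}), $\nu_j\le\mu_j\le\nu_{j+2}$. Therefore $\mu_j\ge1$ for $j\ge2$ and $\sum_{j\ge2}1/\mu_j\sim\theta\tau$.

Now join $c$ and $o$ by an edge. This does not change the $\mu_j$ and does not decrease the algebraic connectivity. There are two paths in (\ref{eq:paths}), and the new conductance can be chosen to make the numerator proportional to
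\[
h_N(s)=k+\tau(s+\mu_1)\prod_{j\ge2}(1+s/\mu_j).
\]
Since $\tau\mu_1\to0$ and $\sum_{j\ge2}\mu_j^{-2}=O(\tau)$, the limit follows. Lemma~\ref{lem:split} turns this ring into a member of $\mathcal C_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) Let $\tau z_N\to\xi$ along a subsequence, on which we may assume $\Psi_N\to\Psi$. Then $\xi$ is a zero of
\[
e^\xi\Psi(\xi)=a+\int_{[0,1]}\xi e^{\xi(1-t)}\,\eta(dt),
\]
so $\eta\ne0$. If $\im\xi>0$ and $\im\xi+\arg\xi<\pi$, the integrand has positive imaginary part, which is impossible. The case $\im\xi<0$ is symmetric. If $\xi$ is real, then both $\tau z_N$ and $\tau\bar z_N$ tend to it, so it is a multiple zero by the Hurwitz theorem. But the derivative of the right-hand side is positive on $(-1,\infty)$. Hence $\xi\in\mathcal Z$.

Conversely, let $\im\xi>0$ and $\im\xi+\arg\xi>\pi$. Put $\theta=(\pi-\arg\xi)/\im\xi\in(0,1)$ and $k=|\xi e^{\theta\xi}|$. Then $k+\xi e^{\theta\xi}=0$, and Lemma~\ref{lem:ring} with the Hurwitz theorem gives $\tau z_N\to\xi$. Conjugation and a diagonal argument give the rest of $\mathcal Z$.

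(b) Zeros with $\re z\ge0$ are non-real. The points of $\mathcal Z\cap\{\re\xi\ge0\}$ nearest to the origin are $\pm\jmath\pi/2$, and they are limits of points of $\mathcal Z$ with $\re\xi>0$. So (a) gives $\inf\omega_{co}\sim\pi/(2\tau)$.

(c) For the upper bound it suffices to consider a sequence with $\Psi_N\to\Psi$. By (b), for large $N$ all right half-plane zeros $\xi$ of $\Psi_N$ have $|\xi|\ge1$. For such a zero and $x>0$,
\[
\ln\left|\frac{x+\bar\xi}{x-\xi}\right|=-\frac12\ln\Big(1-\frac{4x\re\xi}{|x+\xi|^2}\Big)\ge\frac{2x}{(1+x)^2}\re\frac1\xi .
\]
Now (\ref{eq:jensen}), the bound on $|\Psi_N(\jmath\omega)|$ and the reverse Fatou lemma give
\begin{equation}
\limsup_{N\to\infty}\frac{D_{co}}\tau\le(1+x)^2\,\frac{I_\Psi(x)}x .
\label{eq:fatou}
\end{equation}

Suppose that $a=0$. The factor $\xi$ in (\ref{eq:limit}) does not contribute to $I_\Psi$. The remaining integral has modulus at most $\eta([0,1])$ on the imaginary axis and is at least $e^{-x}\eta([0,1])$ at $x$. So $I_\Psi(x)\le x$.

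Suppose that $a>0$. Then $G=\Psi/a$ has the form in Lemma~\ref{lem:delay} with $Y=1$. The positive part of $\omega^{-2}\ln|G(\jmath\omega)|$ is integrable, so the reverse Fatou lemma gives
\[
\limsup_{x\to0}I_\Psi(x)/x\le D(G)\le1 .
\]
In both cases, letting $x\to0$ in (\ref{eq:fatou}) proves the upper bound.

For the lower bound, we locate roots of $\zeta e^\zeta=-\theta k$, which are values of the Lambert function \cite{Corless}. Fix $R>0$ and let $\Lambda=\ln(\theta k)$ be large. For an integer $l$ with $|l|\le R\Lambda$, the map
\[
\zeta\mapsto\Lambda+(2l+1)\pi\jmath-\ln\zeta
\]
is a contraction of the disc with center $\Lambda+(2l+1)\pi\jmath$ and radius $\sqrt\Lambda$. The fixed points $\zeta_l$ are distinct roots in the right half-plane. As $\Lambda\to\infty$,
\[
2\sum_{|l|\le R\Lambda}\re\frac1{\zeta_l}\to\frac1\pi\int_{-2\pi R}^{2\pi R}\frac{du}{1+u^2}.
\]
For fixed $k$, each $\zeta_l/\theta$ is a limit of scaled zeros by Lemma~\ref{lem:ring}. Further right half-plane zeros only increase $D_{co}$. Hence
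\[
\liminf_{N\to\infty}\ \sup_{\mathcal C_N}\frac{D_{co}}\tau\ge2\theta\sum_{|l|\le R\Lambda}\re\frac1{\zeta_l}.
\]
Let $k\to\infty$, then $R\to\infty$ and $\theta\to1$.
\end{proof}

\subsection{Higher order dynamics}
By (\ref{eq:subst}), each zero of $T_{co}$ is a zero of $M$ or a solution of $1/M(s)=z$, where $z$ is a root of $h$. Corollary~\ref{cor:region} and Theorem~\ref{thm:log}(a) thus apply to any agent by substitution.

\begin{cor}\label{cor:high}
Let $M(s)=\kappa s^{-\nu}(1+O(s))$ as $s\to0$, with $\kappa>0$ and $\nu\in\{1,2\}$. Assume that $1+\gamma M(s)$ has no root with $\re s\ge0$ for all small $\gamma>0$. Then the infimum over $\mathcal C_N$ of the moduli of the zeros of $T_{co}$ in $\re s\ge0$ is asymptotic to
\[
\frac{\pi\kappa}{\ln N}\ \text{ for }\nu=1,\qquad\sqrt{\frac{2\kappa}{\ln N}}\ \text{ for }\nu=2 .
\]
\end{cor}
\begin{proof}
Let $s_N\to0$ be such zeros. Then
\[
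z_N=1/M(s_N)=(1+o(1))s_N^\nu/\kappa
\]
is a root of $h$. It cannot be nonnegative, and by the assumption it cannot be negative. So the finite limit points of $\tau z_N$ lie in $\mathcal Z$. For $\nu=1$ they also lie in the closed right half-plane, so their modulus is at least $\pi/2$. For $\nu=2$ we use that $-1$ is the point of $\mathcal Z$ nearest to the origin. This proves the lower bounds.

Conversely, take a non-real $\xi\in\mathcal Z$. Let it be close to $\jmath\pi/2$ with $\re\xi>0$ if $\nu=1$, and close to $-1$ if $\nu=2$. Choose zeros with $\tau z_N\to\xi$. The equation $1/M(s)=z_N$ has a solution $s=(1+o(1))(\kappa z_N)^{1/\nu}$ with the principal root, and it lies in the open right half-plane for large $N$.
\end{proof}

\section{Illustrative example}
Consider five agents with the eigenvalues $0,1,2,3,4$ and two adjacent nodes, so that $n=3$. A monic numerator $s^3+h_2s^2+h_1s+h_0$ has the Newton coefficients
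\[
(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(h_0,\ h_1-h_2+1,\ h_2-3,\ 1).
\]
By Theorem~\ref{thm:exact}, it occurs in a reversible graph, up to gain, exactly when $h_0>0$, $h_2>3$ and $h_1>h_2-1$. Equation (\ref{eq:omega}) gives $\omega_*=\sqrt2$. With $w=e^t-1$, the impulse response of $h/g$ is
\[
\tfrac1{24}\,e^{-4t}\,w\,(\alpha_0w^3+4\alpha_1w^2+12\alpha_2w+24).
\]
Three numerators show the possible cases.
\begin{enumerate}
\item For $(s+6)(s^2-s+11)$ we get $\alpha=(66,1,2,1)$. Five agents suffice, and $D_{co}=2/11$.
\item For $(s+5)(s^2+1)$ we get $\alpha=(5,-3,2,1)$, so no reversible graph on five vertices works. The cubic $5w^3-12w^2+24w+24$ is positive for $w>0$. By Theorem~\ref{thm:real}, a larger symmetric graph realizes $h/g$ up to gain.
\item For $(s+5)(s^2-s+1)$ we get $\alpha=(5,-7,1,1)$. The cubic equals $-24$ at $w=2$, so no graph with nonnegative weights realizes $h/g$.
\end{enumerate}

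\section{Conclusion}
For reversible graphs with distinct eigenvalues and two different nodes, the only relation between the two sets of gains in the product form of \cite{Herman} is the positivity of the Newton coefficients. With symmetric weights and unrestricted size, the constraints reduce to those on the relative degree, the poles and the sign of the impulse response. With symmetric weights and $N$ agents, the worst-case zeros are asymptotically those of a feedback loop containing an integrator and the delay $\ln N/(2\lambda_2)$.

We have not described the exact set of numerators for a prescribed spectrum with repeated eigenvalues, or for symmetric graphs of one fixed size. The necessary conditions of Section~IV hold in both cases.

\appendices
\section{Proof of Lemma \ref{lem:limit}}
Fix a member of $\mathcal C_N$ with $N\ge2$, so that $\pi_i\ge1/N$. Norms refer to $\ip\cdot\cdot$, powers and products of vectors are taken entrywise, and $C$ denotes absolute constants. Let
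\[
u_t=e^{-tL}e_c/\pi_c,\qquad v_t=e^{-tL}e_o/\pi_o .
\]
These vectors are nonnegative and $\ip{u_t}\one=\ip{v_t}\one=1$. The impulse response $f$ of $F=H/\pi_c$ satisfies $f(t+t')=\ip{u_t}{v_{t'}}$. The operator $R_tx=e^{-tL}x-\ip x\one\one$ has norm at most $e^{-t}$, hence
\begin{equation}
|f(t)-1|\le Ne^{-t}.
\label{eq:crude}
\end{equation}
The same bound holds for the entries of $u_t-\one$ and $v_t-\one$.

By (\ref{eq:crude}), $f$ has settled shortly after the time $2\tau$. We need it to settle, in an integral sense, in half of that time. Put $\sigma=1/(2\tau)$ and $A=\sigma F(\sigma)$.

\begin{lem}\label{lem:settle}
We have $A\ge1/15$, and for $0<\epsilon\le1$,
\[
\sigma\int_{(1+5\epsilon)\tau}^\infty|f(t)-1|\,e^{-\sigma t}\,dt\le C\,A\,N^{-\epsilon^2}.
\]
\end{lem}

The proof applies the Stroock--Varopoulos inequality \cite{Varopoulos} after a ground-state transformation. The idea that a spectral gap forces a constant rate of entropy decay far from equilibrium appears in \cite{Ozawa}. Here it has to be localized to one pair of nodes.

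\begin{proof}
Let
\[
\phi=\sigma\int_0^\infty e^{-\sigma t}v_t\,dt .
\]
Then $(\sigma I+L)\phi=\sigma v_0\ge0$, $\ip\phi\one=1$ and $\phi_c=A$. For $t\ge4\tau$ the entries of $v_t$ are at least $1/2$. Thus all entries of $\phi$ are at least $e^{-2}/2>1/15$.

\emph{Step 1: a differential inequality.} Expanding (\ref{eq:form}) shows that for any vectors $\alpha,\beta$,
\begin{multline}
\ip{\phi\alpha}{(\sigma I+L)(\phi\beta)}=\sigma\ip{\phi\alpha\beta}{v_0}\\
+\tfrac12\sum_{i,j}\pi_ia_{ij}\phi_i\phi_j(\alpha_i-\alpha_j)(\beta_i-\beta_j).
\label{eq:ground}
\end{multline}
Put $p=1+\epsilon$ and $\gamma=4\epsilon/p^2\le1$. For $a,b\ge0$, the Cauchy--Schwarz inequality applied to $\int_b^ax^{p/2-1}dx$ gives
\begin{equation}
(a-b)(a^{p-1}-b^{p-1})\ge\gamma\,(a^{p/2}-b^{p/2})^2 .
\label{eq:sv}
\end{equation}
Let $\rho=u_t/\phi$, let $x=\phi\rho^{p/2}=\phi^{1-p/2}u_t^{p/2}$, and let $V(t)=\|x\|^2$. H\"older's inequality gives $\ip x\one\le1$. Since $\lambda_2\ge1$, it follows that $\ip x{Lx}\ge V-1$. By (\ref{eq:ground}) and (\ref{eq:sv}),
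\begin{align*}
\dot V&=p\sigma V-p\,\ip{\phi\rho^{p-1}}{(\sigma I+L)(\phi\rho)}\\
&\le p\sigma V-p\gamma\,\ip x{(\sigma I+L)x}\\
&\le p\sigma V-p\gamma\,(V-1).
\end{align*}
Hence $V(t)\le e^{p\sigma t}\big(V(0)e^{-p\gamma t}+1\big)$, where
\[
V(0)=A^{1-\epsilon}\pi_c^{-\epsilon}\le A^{1-\epsilon}N^\epsilon .
\]
At $t_1=p\tau/2$ we have $e^{-p\gamma t_1}=N^{-\epsilon}$ and $p\sigma t_1\le1$. As $A\ge1/15$, we get $V(t_1)\le CA$.

\emph{Step 2: truncation.} Write $u_{t_1}=u'+u''$, where $u'$ keeps the entries with $\rho\le N^\epsilon$. Then
\begin{align*}
\ip{u''}\phi&\le N^{-\epsilon^2}V(t_1)\le CAN^{-\epsilon^2},\\
\|u'\|^2&\le N^\epsilon\ip{u_{t_1}}\phi\le N^\epsilon e^{\sigma t_1}A\le CAN^\epsilon .
\end{align*}
The first bound and $\phi\ge\one/15$ imply
\begin{equation}
\sigma\int_0^\infty e^{-\sigma t}\ip{u''}{v_{t_1+t}+\one}\,dt\le CAN^{-\epsilon^2}.
\label{eq:small}
\end{equation}
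Exchanging $c$ and $o$ does not change $f$ or $A$. It gives a splitting $v_{t_1}=v'+v''$ with the corresponding bounds.

\emph{Step 3: joining the two halves.} We have
\begin{align*}
f(2t_1+t)-1&=\ip{u_{t_1}}{R_tv_{t_1}}\\
&=\ip{u'}{R_tv'}+\ip{u''}{R_tv_{t_1}}+\ip{u'}{R_tv''}.
\end{align*}
Since $e^{-tL}$ preserves nonnegativity and $0\le u'\le u_{t_1}$,
\begin{multline*}
|f(2t_1+t)-1|\le CAN^\epsilon e^{-t}\\
+\ip{u''}{v_{t_1+t}+\one}+\ip{u_{t_1+t}+\one}{v''}.
\end{multline*}
Integrate against $\sigma e^{-\sigma t}$ over $t\ge4\epsilon\tau$. The first term contributes at most $CAN^{-\epsilon}$. The other two are bounded by (\ref{eq:small}) and its counterpart. Finally, $2t_1+4\epsilon\tau=(1+5\epsilon)\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:limit}}]
For large $N$, take $\epsilon=\tau^{-1/3}$ and $q=1+5\epsilon$. Then $q\to1$ and $N^{-\epsilon^2}\to0$. The normalization gives $\Psi_N(\xi)=sF(s)/A$ with $s=\xi/\tau$. Splitting the Laplace integral at $q\tau$, we get for $\re\xi>-\tau$
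\[
\Psi_N(\xi)=\frac{e^{-q\xi}}A+\xi\int_0^qe^{-\xi t}\,\eta_N(dt)+\xi\,\Delta_N(\xi),
\]
where $\eta_N(dt)=f(\tau t)\,dt/A$ on $[0,q]$ and
\[
\Delta_N(\xi)=\frac1{\tau A}\int_{q\tau}^\infty(f(t)-1)\,e^{-\xi t/\tau}\,dt .
\]
We have $1/A\le15$. By the definition of $A$, the mass of $\eta_N$ is at most $2e^{q/2}$.

Fix $R\ge0$ and let $\re\xi\ge-R$. By Lemma~\ref{lem:settle}, the part of $\Delta_N$ with $t\le4\tau$ is at most $Ce^{4R}N^{-\epsilon^2}$ in modulus. By (\ref{eq:crude}), the rest is at most $Ce^{4R}/N$ once $\tau\ge2R$. Thus $\Delta_N\to0$ uniformly on this half-plane.

The choice $R=0$ gives the bound on the imaginary axis. Along a subsequence, $1/A\to a$ and $\eta_N$ converges weakly to a measure $\eta$ on $[0,1]$. This gives (\ref{eq:limit}), and the limit is nonzero because $\Psi(1/2)=1$.
\end{proof}

\end{document}
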